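# A SHORT PROOF THAT THE GENERALIZED FISCHER-BURMEISTER MERIT FUNCTION FOR THE SECOND-ORDER CONE IS SMOOTH FOR $1<p<4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Pan, Kum, Lim and Chen states that the generalized Fischer-Burmeister (FB) merit function $\psi_p$ of the second-order cone is continuously differentiable for $p\in(1,4)$. We give a short, self-contained proof, including the gradient formulas, in which two classical scalar inequalities replace all the matrix estimates. An example shows that the range of $p$ is sharp in dimension at least three, and that a Jacobian bound used in the original proof fails there for $p>2$. We also extend the accompanying coerciveness result, which assumes the uniform Jordan P-property and linear growth, from rational to all real $p>1$.

*2020 Mathematics Subject Classification.* Primary 90C33; Secondary 26B05.

*Key words and phrases.* Second-order cone, complementarity problem, generalized FB merit function, Glaeser's inequality.

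## 1. Introduction

Let $F,G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The second-order cone complementarity problem (SOCCP) asks for a vector $\zeta$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad \langle F(\zeta),G(\zeta)\rangle=0. \tag{1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_m}$, with $n_1+\cdots+n_m=n$, is a product of second-order cones

$$\mathcal K^{l}:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{l-1}\mid x_1\ge\|x_2\|\}.$$

A merit function for $\mathcal K$ is a function $\psi(x,y)\ge0$ that vanishes exactly when $x,y\in\mathcal K$ and $\langle x,y\rangle=0$. It turns (1) into the unconstrained minimization of $\psi(F(\zeta),G(\zeta))$, to which gradient methods apply if $\psi$ is smooth, that is, of class $C^1$. For $p>1$, the generalized FB merit function is

$$\psi_p(x,y):=\tfrac12\|\phi_p(x,y)\|^2,\qquad \phi_p(x,y):=\sqrt[p]{|x|^p+|y|^p}-(x+y), \tag{2}$$

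with the powers defined in Section 2. We put $\Psi_p(\zeta):=\psi_p(F(\zeta),G(\zeta))$.

Chen and Pan [2] studied this family for the nonnegative orthant, and Chen and Tseng [3] proved that $\psi_2$ is smooth for second-order cones. The main theorem of Pan, Kum, Lim and Chen [8] is that $\psi_p$ is a smooth merit function for every $p\in(1,4)$. They also give a condition for $\Psi_p$ to be coercive when $p$ is rational, and they leave smoothness for $p\ge4$ open. A penalized variant is treated in [7].

The proof in [8] is the only one for the whole range $(1,4)$ that we know. It first computes the gradient at each point and then shows that the resulting formulas join continuously. The second stage is the long one. It uses a majorization argument for eigenvalues of matrix products, two further lemmas of entrywise estimates leading to a uniform bound on the Jacobian of $\phi_p$, and a term-by-term passage to the limit in several subcases.

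Our contribution is a proof that needs none of this second stage. Near a point where $w=|x|^p+|y|^p$ is a nonzero boundary point of the cone, we write

$$\psi_p=(\text{a } C^1\text{ function})+\tfrac14\big(\mu^{2/p}-2h\mu^{1/p}\big),$$

where $\mu\ge0$ is the smaller spectral value of $w$ and $h$ is a $C^1$ function. Jensen's inequality gives $|h|\le2\mu^{1/p}$. For $p>2$, Glaeser's inequality gives $\|\nabla\mu\|=O(\mu^{1/2})$. These bounds yield the existence and the continuity of the gradient together, and homogeneity takes care of the origin. The division into three cases and the spectral expansion of $\psi_p$ come from [3, 8], and the exponent $4/p$ already appears in the differentiability proof of [8]. The two inequalities are classical. What we add is their use in place of the matrix analysis.

Smoothness is proved in Section 3. Section 4 shows that, for a cone of dimension at least three, $\psi_p$ is not everywhere differentiable when $p\ge4$. The same example contradicts the Jacobian bound [8, Lemma 4.3] when $p>2$, so our proof also closes a gap for $2<p<4$. In Section 5 we prove coerciveness for every real $p>1$ under the hypotheses of [8]: $G$ is the identity, and $F$ has the uniform Jordan P-property and linear growth.

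In Sections 2–4 we take $\mathcal K=\mathcal K^n$ with $n\ge2$; Remark 3.1 covers $n=1$ and products. For $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$, the symbol $\overline x_2$ means $x_2/\|x_2\|$ if $x_2\neq0$, and any unit vector otherwise. The interior of $\mathcal K^n$ is $\mathbf{int}\,\mathcal K^n$, and its boundary without the origin is $\mathbf{bd}^+\mathcal K^n$. We write $\nabla f$ for the transposed Jacobian of $f$, and $q:=p/(p-1)$.

## 2. Preliminaries

We recall some standard notation; see [4, 5]. The Jordan product is $x\circ y:=(\langle x,y\rangle,\ x_1y_2+y_1x_2)$. The spectral factorization of $x\in\mathbb R^n$ is

$$x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)},\qquad \lambda_i(x):=x_1+(-1)^i\|x_2\|,\qquad u_x^{(i)}:=\tfrac12\big(1,(-1)^i\overline x_2\big). \tag{3}$$

The two spectral vectors are orthogonal and have squared norm $1/2$. We have $x\in\mathcal K^n$ exactly when $\lambda_1(x)\ge0$.

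For a scalar function $g$, put $g^{\rm soc}(x):=g(\lambda_1(x))u_x^{(1)}+g(\lambda_2(x))u_x^{(2)}$. The choice $g(t)=|t|^r$ with $r>0$ defines $|x|^r$, and $\sqrt[p]{x}:=|x|^{1/p}$ for $x\in\mathcal K^n$. From now on $p>1$, $g(t):=|t|^p$, and

$$w=w(x,y):=|x|^p+|y|^p,\qquad z=z(x,y):=\sqrt[p]{w}.$$

Note that $w\in\mathcal K^n$, and that $w=0$ only if $x=y=0$.

We need three elementary lemmas. The first is a standard fact about homogeneous functions.

**Lemma 2.1.** *Let $f:\mathbb R^N\to\mathbb R^l$ satisfy $f(t\xi)=t^rf(\xi)$ for all $t>0$ and all $\xi$, and let $k$ be an integer with $0\le k<r$. If $f$ is $C^k$ away from the origin, then it is $C^k$ everywhere, and its derivatives of order at most $k$ vanish at the origin.*

*Proof.* Clearly $f(0)=0$. Away from the origin, a partial derivative of order $j\le k$ is continuous and homogeneous of degree $r-j$, hence $O(\|\xi\|^{r-j})$. For $j<k$ this is $o(\|\xi\|)$, so by induction the derivatives of order $j+1$ exist and vanish at $0$. The same bound gives continuity at $0$ for every $j\le k$. □

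Differentiability of such vector-valued functions is studied in general in [1, 5]. For powers there is a direct argument.

**Lemma 2.2.** *For $r>0$, the map $x\mapsto|x|^r$ is $C^\infty$ on $\mathbf{int}\,\mathcal K^n$, and it is $C^k$ on $\mathbb R^n$ for each integer $k$ with $0\le k<r$.*

*Proof.* On the open set $|x_1|>\|x_2\|$, put $s=\|x_2\|^2/x_1^2<1$. The binomial series gives

$$|x|^r=|x_1|^r\Big(\sum_{j\ge0}\binom r{2j}s^j,\ \ \frac{x_2}{x_1}\sum_{j\ge0}\binom r{2j+1}s^j\Big),$$

which is $C^\infty$. On the open set $x_2\ne0$, the spectral values and vectors are $C^\infty$, so $|x|^r$ is $C^k$ because $|t|^r$ is. These two sets cover $\mathbb R^n\setminus\{0\}$, and Lemma 2.1 applies. □

The next lemma is Jensen's inequality, in a form familiar for symmetric matrices.

**Lemma 2.3.** *Let $v=(1,\omega)$ with $\|\omega\|=1$. For all $x,y\in\mathbb R^n$,*

$$|\langle v,x\rangle|^p+|\langle v,y\rangle|^p\le\langle v,w\rangle. \tag{4}$$

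*If $\langle v,w\rangle=0$, then $x=x_1(1,-\omega)$ and $y=y_1(1,-\omega)$.*

*Proof.* The numbers $t_i=\langle v,u_x^{(i)}\rangle=\frac12(1+(-1)^i\omega^T\overline x_2)$ are nonnegative and sum to $1$. By convexity,

$$|\langle v,x\rangle|^p=|t_1\lambda_1(x)+t_2\lambda_2(x)|^p\le t_1|\lambda_1(x)|^p+t_2|\lambda_2(x)|^p=\langle v,|x|^p\rangle .$$

Adding the same inequality for $y$ gives (4). If $\langle v,w\rangle=0$, then for each $i$ either $\lambda_i(x)=0$ or $t_i=0$, and $t_i=0$ means $u_x^{(i)}=\frac12(1,-\omega)$. By (3), $x$ is a multiple of $(1,-\omega)$. The same holds for $y$. □

We end the section by checking that $\psi_p$ is a merit function. This is [8, Lemma 2.5], proved here without operator monotonicity. It is not needed for smoothness.

**Lemma 2.4.** *For every $p>1$, we have $\phi_p(x,y)=0$ if and only if $x,y\in\mathcal K^n$ and $\langle x,y\rangle=0$. In that case $x\circ y=0$.*

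*Proof.* For real $s,t$, the equation $(|s|^p+|t|^p)^{1/p}=s+t$ holds exactly when $s,t\ge0$ and $st=0$. Indeed, it forces $s+t\ge\max(s,t)$, and $(s+t)^p>s^p+t^p$ for $s,t>0$.

Suppose that $x_2$ and $y_2$ are multiples of one unit vector $\omega$. With $c_i=\frac12(1,(-1)^i\omega)$, write $x=\sum s_ic_i$ and $y=\sum t_ic_i$. Then

$$\phi_p(x,y)=\sum_i\big[(|s_i|^p+|t_i|^p)^{1/p}-s_i-t_i\big]c_i,\qquad x\circ y=\sum_i s_it_ic_i,\qquad \langle x,y\rangle=\tfrac12\sum_i s_it_i,$$

and the lemma follows from the scalar case.

Now let $x_2,y_2$ be linearly independent. We show that neither condition can hold. If $x,y\in\mathcal K^n$, then $\langle x,y\rangle\ge\|x_2\|\|y_2\|+x_2^Ty_2>0$. If $\phi_p(x,y)=0$, then $z=x+y$, and the last $n-1$ components of $|z|^p=|x|^p+|y|^p$ read

$$a(z)(x_2+y_2)=a(x)x_2+a(y)y_2,\qquad a(x):=\frac{g(\lambda_2(x))-g(\lambda_1(x))}{\lambda_2(x)-\lambda_1(x)} .$$

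Thus $a(z)=a(x)$. By (4), $\langle v,x\rangle\le\langle v,w\rangle^{1/p}$. Minimizing and maximizing over $\omega$ gives $\lambda_i(x)\le\lambda_i(w)^{1/p}=\lambda_i(z)$ for $i=1,2$. A chord slope of the strictly convex function $g$ increases strictly with each endpoint, so $\lambda_i(x)=\lambda_i(z)$ for both $i$. The first component of $|z|^p=|x|^p+|y|^p$ now gives $y=0$, a contradiction. □

## 3. Smoothness of $\psi_p$

The restriction $p<4$ enters only through the following scalar lemma. Inequality (7) in its proof is the one commonly named after Glaeser, who attributes it to Malgrange [6]. We include its usual derivation.

**Lemma 3.1.** *Let $p\in(1,4)$. Let $\mu$ and $h$ be real $C^1$ functions on an open set $U\subseteq\mathbb R^N$, with $\mu\ge0$ and $|h|\le2\mu^{1/p}$. If $p>2$, assume also that $\mu$ is $C^2$. Then*

$$R:=\mu^{2/p}-2h\mu^{1/p}$$

*is $C^1$ on $U$, and $\nabla R=0$ wherever $\mu=0$.*

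*Proof.* On the open set where $\mu>0$, the function $R$ is $C^1$, with

$$\nabla R=\tfrac2p\big(\mu^{2/p-1}-h\mu^{1/p-1}\big)\nabla\mu-2\mu^{1/p}\nabla h .$$

The bound on $h$ therefore gives

$$|R|\le5\mu^{2/p}\ \text{ on }U,\qquad \|\nabla R\|\le6\mu^{2/p-1}\|\nabla\mu\|+2\mu^{1/p}\|\nabla h\|\ \text{ where }\mu>0. \tag{5}$$

Let $\mu(\xi^*)=0$. Then $\xi^*$ minimizes $\mu$, so $\nabla\mu(\xi^*)=0$. We claim that, as $\xi\to\xi^*$ through points where $\mu>0$,

$$\mu(\xi)^{2/p}=o(\|\xi-\xi^*\|)\qquad\text{and}\qquad \mu(\xi)^{2/p-1}\|\nabla\mu(\xi)\|\to0. \tag{6}$$

If $p\le2$, this holds because $\mu^{2/p-1}$ is locally bounded, $\mu(\xi)=o(\|\xi-\xi^*\|)$, and $\nabla\mu(\xi)\to0$.

If $2<p<4$, choose $M>0$ bounding the operator norm of $\nabla^2\mu$ on a ball in $U$ centered at $\xi^*$. For $\xi$ close enough to $\xi^*$, both $\xi$ and $\xi-\nabla\mu(\xi)/M$ lie in this ball. Taylor's theorem gives $\mu(\xi)\le\frac M2\|\xi-\xi^*\|^2$ and

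$$0\le\mu\Big(\xi-\frac{\nabla\mu(\xi)}M\Big)\le\mu(\xi)-\frac{\|\nabla\mu(\xi)\|^2}{2M},\qquad\text{so}\qquad\|\nabla\mu(\xi)\|\le\sqrt{2M\mu(\xi)}. \tag{7}$$

The two quantities in (6) are thus $O(\|\xi-\xi^*\|^{4/p})$ and $O(\mu(\xi)^{2/p-1/2})$. Since $p<4$, the claim follows.

By the first parts of (5) and (6), $R$ is differentiable with zero gradient at every zero of $\mu$. By the second parts, $\nabla R$ is continuous at each such point. □

We can now prove the main theorem, which consists of Propositions 3.1 and 4.1 of [8].

**Proposition 3.1.** *For $p\in(1,4)$, the function $\psi_p$ is continuously differentiable on $\mathbb R^n\times\mathbb R^n$. Its gradient vanishes at $(0,0)$. If $w\in\mathbf{int}\,\mathcal K^n$, then*

$$\nabla_x\psi_p(x,y)=\big(\nabla g^{\rm soc}(x)\nabla g^{\rm soc}(z)^{-1}-I\big)\phi_p(x,y), \tag{8}$$

*and if $w\in\mathbf{bd}^+\mathcal K^n$, then*

$$\nabla_x\psi_p(x,y)=\left(\frac{\operatorname{sign}(x_1)|x_1|^{p-1}}{(|x_1|^p+|y_1|^p)^{1/q}}-1\right)\phi_p(x,y). \tag{9}$$

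*The formulas for $\nabla_y\psi_p$ are obtained by interchanging $x$ and $y$.*

*Proof.* By Lemma 2.2, $w$ is a $C^1$ function of $(x,y)$, and it is $C^2$ if $p>2$. Since $\psi_p$ is symmetric, only $\nabla_x\psi_p$ needs to be computed.

**Case 1.** $w\in\mathbf{int}\,\mathcal K^n$. By Lemma 2.2, $g^{\rm soc}$ and the $p$th root are mutually inverse $C^1$ maps of $\mathbf{int}\,\mathcal K^n$. Hence $z$ and $\psi_p$ are $C^1$ near $(x,y)$, and $\nabla g^{\rm soc}(z)$ is invertible. Differentiating $g^{\rm soc}(z)=g^{\rm soc}(x)+g^{\rm soc}(y)$ gives $\nabla_xz=\nabla g^{\rm soc}(x)\nabla g^{\rm soc}(z)^{-1}$, and (8) follows.

**Case 2.** $w\in\mathbf{bd}^+\mathcal K^n$. The point lies in the open set $U=\{(x,y)\mid w_2(x,y)\ne0\}$.

*Step 1: smoothness.* On $U$, the functions

$$\mu_i:=\lambda_i(w),\qquad u^{(i)}:=u_w^{(i)},\qquad h:=\langle2u^{(1)},x+y\rangle$$

are $C^1$, and they are $C^2$ if $p>2$. Also $\mu_2>\mu_1\ge0$. Since $z=\mu_1^{1/p}u^{(1)}+\mu_2^{1/p}u^{(2)}$, expanding the square in (2) gives

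$$\psi_p=S+\tfrac14\big(\mu_1^{2/p}-2h\mu_1^{1/p}\big),\qquad S:=\tfrac12\big\|\mu_2^{1/p}u^{(2)}-x-y\big\|^2 .$$

The function $S$ is $C^1$ on $U$. Taking $v=2u^{(1)}$ in (4), so that $\langle v,w\rangle=\mu_1$, we get $|h|\le2\mu_1^{1/p}$. By Lemma 3.1, $\psi_p$ is $C^1$ on $U$, and $\nabla\psi_p=\nabla S$ wherever $\mu_1=0$.

*Step 2: formula (9).* At the given point $\mu_1=0$, so Lemma 2.3 yields $x=2x_1u^{(2)}$ and $y=2y_1u^{(2)}$. Consequently $\mu_2=2^p(|x_1|^p+|y_1|^p)$, and $\phi_p=\kappa u^{(2)}$ for some $\kappa\in\mathbb R$. Moreover $\nabla\mu_1=0$, because the point minimizes $\mu_1$. Since $\mu_1+\mu_2=2w_1$ on $U$,

$$\nabla_x\mu_2=\nabla_x\big[g(\lambda_1(x))+g(\lambda_2(x))\big]=2g'(2x_1)u^{(2)} .$$

For $x\ne0$, the last equality follows from $\nabla\lambda_i(x)=2u_x^{(i)}$ and $g'(0)=0$. For $x=0$, it holds because the bracket is $O(\|x\|^p)$. Therefore

$$\nabla_x\big(\mu_2^{1/p}\big)=2\theta u^{(2)},\qquad \theta:=\frac{\operatorname{sign}(x_1)|x_1|^{p-1}}{(|x_1|^p+|y_1|^p)^{1/q}} .$$

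As $\|u^{(2)}\|$ is constant, the partial derivatives of $u^{(2)}$ are orthogonal to $u^{(2)}$, hence to $\phi_p$. Thus

$$\nabla_xS=\langle u^{(2)},\phi_p\rangle\,\nabla_x\big(\mu_2^{1/p}\big)-\phi_p=(\theta-1)\phi_p,$$

which is (9).

**Case 3.** $w=0$, that is, $(x,y)=(0,0)$. By Cases 1 and 2, $\psi_p$ is $C^1$ away from the origin. It is positively homogeneous of degree $2$, so Lemma 2.1 completes the proof. □

*Remark 3.1.* For $n=1$ and any $p>1$, only Cases 1 and 3 occur, with ordinary powers, and Lemma 2.4 is the scalar fact that opens its proof. For a product of cones, $\psi_p$ is the sum of the merit functions of the factors. Hence $\psi_p$ is a smooth merit function for every $\mathcal K$ in (1) when $p\in(1,4)$.

## 4. Nondifferentiability of $\psi_p$ for $p\ge4$

The exponent $4/p$ in the proof of Lemma 3.1 is attained. This answers the question raised at the end of [8, Section 3].

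**Proposition 4.1.** *If $n\ge3$ and $p\ge4$, then $\psi_p$ is not differentiable at the point $x=y=(1,1,0,\dots,0)$.*

*Proof.* Consider the curves

$$x(t)=(1,\cos t,\sin t,0,\dots,0),\qquad y(t)=(1,\cos t,-\sin t,0,\dots,0).$$

Both vectors have spectral values $0$ and $2$, so $w=2^{p-1}(x+y)$. Put $\sigma_i=1+(-1)^i\cos t$ and $c_i=\frac12(1,(-1)^i,0,\dots,0)$. Then

$$x+y=2\sigma_1c_1+2\sigma_2c_2,\qquad z=2\sigma_1^{1/p}c_1+2\sigma_2^{1/p}c_2, \tag{10}$$

and hence

$$\psi_p(x(t),y(t))=\big(\sigma_1^{1/p}-\sigma_1\big)^2+\big(\sigma_2^{1/p}-\sigma_2\big)^2 .$$

The second term is smooth near $t=0$. The first vanishes at $0$ and is asymptotic to $2^{-2/p}|t|^{4/p}$, so it is not differentiable there when $p\ge4$. By the chain rule, $\psi_p$ is not differentiable at $(x(0),y(0))$. □

*Remark 4.1.* Lemma 4.3 of [8] asserts, for all $p>1$, that $\nabla_xz$ and $\nabla_yz$ are uniformly bounded on the set where $w\in\mathbf{int}\,\mathcal K^n$. This is false when $n\ge3$ and $p>2$. The curves above have unit speed, and $w\in\mathbf{int}\,\mathcal K^n$ for $0<t<\pi$. By (10), the first component of $z$ is $(1-\cos t)^{1/p}+(1+\cos t)^{1/p}$, whose derivative grows like $t^{2/p-1}$ as $t\downarrow0$. The proof of [8, Proposition 4.1] relies on that lemma. Proposition 3.1 shows that its conclusion is nevertheless correct.

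## 5. Coerciveness of the function $\Psi_p$

Let $\mathcal K$ now be a product as in (1), and let the subscript $\nu$ denote the $\nu$th block. As in [8], $F$ has the *uniform Jordan P-property* if, for some $\varrho>0$,

$$\max_{1\le\nu\le m}\lambda_2\big[(\zeta_\nu-\xi_\nu)\circ(F_\nu(\zeta)-F_\nu(\xi))\big]\ge\varrho\|\zeta-\xi\|^2\qquad\text{for all }\zeta,\xi\in\mathbb R^n. \tag{11}$$

It has *linear growth* if $\|F(\zeta)\|\le\|F(0)\|+c\|\zeta\|$ for some $c>0$ and all $\zeta$.

The next result contains [8, Proposition 5.1], where $p$ is rational. Its proof is the standard normalization argument, which appears as one of the cases in [8, Lemma 5.2]. Linear growth makes the other cases unnecessary.

**Proposition 5.1.** *Let $G$ be the identity, and let $F$ have the uniform Jordan P-property and linear growth. Then, for every real $p>1$,*

$$\liminf_{\|\zeta\|\to\infty}\frac{\Psi_p(\zeta)}{\|\zeta\|^2}>0 .$$

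*In particular, $\Psi_p(\zeta)\to\infty$ as $\|\zeta\|\to\infty$.*

*Proof.* Otherwise there is a sequence with $\|\zeta^k\|\to\infty$ and $\Psi_p(\zeta^k)/\|\zeta^k\|^2\to0$. By linear growth, we may pass to a subsequence along which

$$F(\zeta^k)/\|\zeta^k\|\to x,\qquad \zeta^k/\|\zeta^k\|\to y .$$

The function $\psi_p$ is continuous by Lemma 2.2 and positively homogeneous of degree $2$, so $\psi_p(x,y)=0$. By Lemma 2.4, $x_\nu\circ y_\nu=0$ for every $\nu$. Now take $\zeta=\zeta^k$ and $\xi=0$ in (11), divide by $\|\zeta^k\|^2$, and let $k\to\infty$. This gives $\max_\nu\lambda_2(x_\nu\circ y_\nu)\ge\varrho>0$, a contradiction. □

## 6. Conclusions

For $p\in(1,4)$, the smoothness of $\psi_p$ follows from Jensen's inequality, Glaeser's inequality and homogeneity, with no bound on the Jacobian of $\phi_p$. For a second-order cone of dimension at least three, these are exactly the exponents $p>1$ for which $\psi_p$ is smooth. Homogeneity also shows that $\Psi_p$ grows at least quadratically at infinity for every real $p>1$, provided that $G$ is the identity and $F$ has the uniform Jordan P-property and linear growth.
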